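# Distributed Prescribed-Time Convex Optimization with Bounded Inputs and Measured Gradients in $\mathbb R^n$ Needs a Network of Zeno Rank $n-1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which networks permit distributed prescribed-time convex optimization (DPTCO) with bounded inputs when the costs are not strongly convex. The agents are integrator chains with outputs in $\mathbb R^n$, $n\ge2$. They measure their costs exactly along their own trajectories, and send messages of unlimited size over a network whose delays and outages are fixed in advance. For continuously differentiable convex costs with a nonempty compact optimal set, we prove that DPTCO requires the available communication rounds to accumulate in $n-1$ nested layers. Up to a reparametrization of the network's time, this condition is also sufficient. Hence, for $n\ge3$, no controller handles all such costs if a delay stays positive before the deadline, however fast it vanishes, or if the sampling instants accumulate only at the deadline. For $n=2$, DPTCO is solvable on a given network if and only if an explicit delay equation blows up by the deadline. The same equation decides solvability for strongly convex costs with Lipschitz gradients in every dimension $n\ge2$. Two examples give the resulting thresholds.

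## I. Introduction

In distributed convex optimization, the agents of a multi-agent system (MAS) must agree on a minimizer of the sum of their private costs [1], [2]. Prescribed-time control [3] asks that this happen exactly, by a deadline $T$ chosen in advance. The resulting literature is surveyed in [4].

Zuo, Zhu, Wang, Chen and Song [5] solve the DPTCO problem for high-order nonlinear MASs, and keep the inputs and the velocity of their trajectory generator bounded although the gains diverge. For Euler–Lagrange agents, [6] obtains this with gradients measured at the actual positions. Both works assume strongly convex costs and continuous communication without delay. Communication at sampling instants is treated in [7], and asymptotic convergence under delays in [8]. These results provide sufficient conditions. They leave open what a network must supply, and whether strong convexity is a convenience or a necessity.

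Known limitations concern other questions. The results in [9], [10] address regulation to a known target. The lower bounds in [11], [12] count the rounds needed for positive accuracy in high dimension, with no restriction on motion. Nested convex body chasing [13], [14] achieves bounded path length without strong convexity, but for one decision maker with immediate information.

This paper shows that, once inputs must be bounded, the role of strong convexity depends on the network and changes between dimensions two and three. A *round* is a time interval in which every agent can inform every other. A network has *Zeno rank* at least one if rounds accumulate at some time, at least two if such times themselves accumulate, and so on. In the model of Section II, the contributions are as follows.

First, DPTCO for convex costs in $\mathbb R^n$ requires Zeno rank at least $n-1$, even if the gradients are 1-Lipschitz (Theorem 3.1). The controller may be discontinuous and have unlimited memory, and its input bound may depend on the costs. A network whose delay is positive before $T$, or whose sampling instants accumulate only at $T$, has rank at most one. On such networks the problem is unsolvable for $n\ge3$.

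Second, the rank $n-1$ is exact. Every network of at least this rank permits DPTCO after a reparametrization of time (Theorem 4.1). In particular, the least order type of a predetermined sampling schedule that permits DPTCO is $\omega^{n-1}$.

Third, for $n=2$ we characterize all networks that permit DPTCO, with no reparametrization and for agents of arbitrary orders (Theorem 5.1). The criterion is the blow-up of a delayed version of the gain equation $\dot\mu=\mu^2$ of [5]. It also characterizes solvability for strongly convex costs with Lipschitz gradients for every $n\ge2$. Thus, in the plane, dropping strong convexity does not change which networks suffice. For $n\ge3$ it does.

Section II formulates the problem. Section III proves the necessary rank, and Section IV proves that it is sharp. Section V treats planar and strongly convex costs. Section VI gives examples and Section VII concludes. Three technical proofs are in the appendix.

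## II. Notations and Problem Formulation

### A. Notations

The agent set is $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. The initial time is $0$ and the prescribed time is $T$. We write $B(x,r)$ for an open Euclidean ball, $|E|$ for Lebesgue measure, and $y[a,b]$ for the image of $[a,b]$ under a curve $y$. The letter $C$ denotes constants that may change from line to line.

### B. Problem Formulation

Consider the MAS
$$(y^i)^{(m_i)}=u^i,\qquad y^i,u^i\in\mathbb R^n,\quad i\in\mathcal V,\tag{1}$$
where $n\ge2$ and $m_i\ge1$. By scaling one fixed polynomial, agent $i$ can traverse a segment of length $r$ from rest to rest in time $\Delta$ with $\|u^i\|\le Cr/\Delta^{m_i}$.

A *profile* is a tuple $F=(f^1,\dots,f^N)$ of local costs. Put $f=\sum_if^i$ and $X^*=\arg\min f$. Agent $i$ knows its state and measures $f^i$ and $\nabla f^i$ exactly at $y^i(t)$. We consider two classes of profiles.

**Assumption 2.1.** Each $f^i$ is convex and continuously differentiable, and $X^*$ is nonempty and compact.

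**Assumption 2.2.** Each $f^i$ is $\rho$-strongly convex and has a $\varrho$-Lipschitz gradient, for known constants $0<\rho<\varrho$.

The network is described by known nondecreasing functions $S_{ij}:[0,T]\to[0,T]$ such that
$$S_{ij}(t)\le t=S_{ii}(t),\qquad S_{jk}(S_{ij}(t))\le S_{ik}(t).\tag{2}$$
By time $t$, agent $i$ can receive everything that agent $j$ knew before $S_{ij}(t)$, and nothing that it learned afterwards. The second inequality says that relaying is included. This covers directed and switching graphs, time-varying delays and outages. For all-to-all communication at a set $\mathcal S$ of sampling instants, $S_{ij}(t)=\sup(\{0\}\cup(\mathcal S\cap[0,t]))$ for $i\ne j$.

**Definition 2.1.** For each initial state, a *distributed controller* assigns trajectories $y_F^i$ of (1) to each profile $F$, Borel measurably in $F$, with the following causality property.

**(C)** Suppose $F'$ differs from $F$ only in the $j$th cost, and the two versions have the same values and gradients on $y_F^j[0,s]$. Then $y_{F'}^i(t)=y_F^i(t)$ whenever $S_{ij}(t)\le s$.

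The controllers constructed below decide at a well-ordered set of times from received data, and break ties lexicographically. They satisfy (C): by (2), among the decisions of agents $i$ at times $t$ with $S_{ij}(t)\le s$, none can be the first to differ.

**Definition 2.2.** DPTCO is *solvable* for a class of profiles if some distributed controller has the following property. For every initial state and every profile in the class, the inputs are bounded on $[0,T]$ and $y^1(T)=\dots=y^N(T)\in X^*$. The input bound may depend on the initial state and the profile.

Our controllers also leave all agents at rest, so the optimum is maintained after $T$.

**Definition 2.3.** An interval $[a,b]$ is a *round* if $S_{ij}(b)>a$ for all $i,j$. Let $Z_1$ be the set of $t\in(0,T]$ such that every interval $(a,t)$ contains a round. Equivalently, $S_{ij}(t^-)=t$ for all $i,j$. Let $Z_{k+1}$ be the set of limits of strictly increasing sequences in $Z_k$. The network has *Zeno rank at least $k$* if $Z_k\ne\emptyset$.

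**Remark 2.1.** Some restriction on sensing is needed, since one round would suffice if agents could transmit their entire cost functions. In [5] the gradient functions are available, but the generator evaluates $\nabla f^i$ only at one internal state with bounded derivative. Such a generator is an instance of (1) with $m_i=1$, so our necessary conditions apply to that cascade architecture.

**Remark 2.2.** The sufficient conditions extend to $(y^i)^{(m_i)}=u^i+\varphi^i$ with an uncertain nonlinearity of known bound $\bar\varphi$. Let $e$ be the deviation from the nominal output started at the same state. Adding $-(\bar\varphi+1)e^{(m_i-1)}/\|e^{(m_i-1)}\|$ to the nominal input keeps $e\equiv0$ along Filippov solutions.

## III. A Hidden-Minimizer Approach

The proof changes the costs where the agents have not yet measured them, as in the resisting-oracle method [15]. In two dimensions, a minimizer can be hidden until rounds accumulate. One further dimension allows a whole segment of minimizers to be hidden until just before that time, when agents of bounded speed can no longer reach all of it. Each additional dimension therefore defeats one more layer of accumulation.

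### A. Hidden Profiles

Fix $d\ge2$ and an open ball $B\subset\mathbb R^d$ with center $x_B$. Let $\mathcal F(B)$ consist of the profiles whose costs are convex, have 1-Lipschitz gradients, and equal $\frac14\|x-x_B\|^2$ outside $B$. By the Arzelà–Ascoli theorem, $\mathcal F(B)$ is compact under uniform convergence of values and gradients. A profile in $\mathcal F(B)$ is *regular* if its costs are $C^\infty$ and $\sup_x\|\nabla^2f^j(x)\|<1$ for all $j$.

A *path system* assigns Lipschitz curves $y_F^i:[0,T]\to\mathbb R^d$ to each $F\in\mathcal F(B)$ and satisfies (C). The Lipschitz constant may depend on $F$. We say that $F'$ *agrees with $F$ until $t$* if, for every $j$, their $j$th costs have the same values and gradients on $y^j_F[0,t]$. Applying (C) to one agent at a time shows that all paths then coincide on $[0,t]$.

The *contact set* of a convex function $g$ at $z$ is the closed convex set on which $g$ equals its tangent plane at $z$.

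**Definition 3.1.** A regular profile $F$ is *hidden at $z$ until $t$* if $z\in X^*$ and, for every $j$, the contact set of $f^j$ at $z$ lies in $B$ and misses $y_F^j[0,t]$.

The intersection of these contact sets is $X^*$, so no agent touches $X^*$ during $[0,t]$. By continuity, a profile hidden until $t<T$ is also hidden until a slightly later time.

The next lemma inserts new convex costs near a hidden minimizer without changing the past. Its proof is in the appendix.

**Lemma 3.1.** Let $F$ be hidden at $z$ until $t$, and let $\kappa>0$. Let $\mathcal G$ be the set of convex $g$ with 1-Lipschitz gradient and $|g|,\|\nabla g\|\le\kappa$ on $B$. There are $\epsilon>0$, a ball $V\subset B$ centered at $z$, and maps $I_j$ on $\mathcal G$ with the following properties for every $G=(g^j)\in\mathcal G^N$.

1. The profile $IG=(I_jg^j)$ belongs to $\mathcal F(B)$ and agrees with $F$ until $t$. It is regular if $G$ is smooth.
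2. The value and gradient of $I_jg^j$ at a given point depend on $g^j$ only through its value and gradient there.
3. On $V$, the function $I_jg^j-\epsilon g^j$ is affine.
4. If $z'\in V$ minimizes $\sum_jg^j$, then it minimizes $\sum_jI_jg^j$. The contact set of $I_jg^j$ at $z'$ then lies both in $B$ and in the contact set of $g^j$ at $z'$.

We use two operations on profiles.

*Pinning.* Apply Lemma 3.1 with all $g^j=\frac14\|x-z\|^2$. The result agrees with $F$ until $t$ and is hidden at $z$ until $t$. Its Hessians are positive definite at $z$, so all contact sets equal $\{z\}$.

*Shifting by agent $j$.* Suppose a regular profile has positive definite Hessians at its minimizer $z\in B$, and $z\notin y^j[0,s]$. Let $\chi$ be a smooth cutoff equal to one near $z$, with sufficiently small support. For small $v$, adding $\chi(x)\langle v,x\rangle$ to $f^j$ preserves these properties and the data on $y^j[0,s]$. By the inverse function theorem, the new minimizer ranges over a neighborhood of $z$ as $v$ varies. It can therefore be moved off any prescribed null set.

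### B. The Necessary Zeno Rank

**Proposition 3.1.** Consider any path system in dimension $d\ge2$. Let $0\le t_a<t_b\le T$ with $Z_{d-1}\cap(t_a,t_b]=\emptyset$. If some profile is hidden until $t_a$, then some profile is hidden until $t_b$.

**Proof:** We use induction on $d$. Suppose that no profile is hidden until $t_b$. Recall that Lipschitz curves are null sets in dimension at least two.

Let $d=2$, and let $t^*$ be the supremum of the times until which some profile is hidden. Hiding can always be prolonged slightly, so the supremum is not attained and $t^*\in(t_a,t_b]$. Since $t^*\notin Z_1$, there are $i,j$ and $s<t^*$ with $S_{ij}(t)\le s$ for all $t<t^*$.

Take a profile hidden until $s$ and pin it. By (C) and continuity, shifting by agent $j$ does not change $y^i$ on $[0,t^*]$. Use this shift to move the minimizer off $y^i[0,t^*]$. Shifting by agent $i$ now changes no path on $[0,t^*]$, so it can move the minimizer off all of them. The result is hidden until $t^*$, a contradiction.

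Now let $d\ge3$. Consider pairs $(F,t)$ with $t\ge t_a$ and $F$ hidden until $t$. Say that $(F',t')$ *extends* $(F,t)$ if $t'\ge t$ and $F'$ agrees with $F$ until $t$. This relation is transitive.

*Step 1: A common speed bound.* We claim that there are a pair $(F_0,t_0)$ and a number $L$ such that every extension $(F',t')$ of $(F_0,t_0)$ has $L$-Lipschitz paths on $[0,t']$.

Otherwise there is a chain of successive extensions $(F_k,t_k)$ whose paths are not all $k$-Lipschitz on $[0,t_k]$. A limit point $F_\infty\in\mathcal F(B)$ agrees with each $F_k$ until $t_k$. Its paths are then not all Lipschitz, contrary to the definition of a path system.

Let $t^*$ be the supremum of the times of extensions of $(F_0,t_0)$. As before, it is not attained and lies in $(t_a,t_b]$. Since $t^*\notin Z_{d-1}$, there is an extension $(F_1,t_1)$ with $Z_{d-2}\cap(t_1,t^*)=\emptyset$.

*Step 2: Hiding a segment.* Let $\mathrm{pr}:\mathbb R^d\to\mathbb R^{d-1}$ delete the first coordinate. Choose $\kappa$ so that $g\circ\mathrm{pr}\in\mathcal G$ for every cost $g$ from any class $\mathcal F(B')$ with $B'\subset\mathrm{pr}\,B$. Apply Lemma 3.1 to $(F_1,t_1)$ and write $V=B(z,2r)$.

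Choose a ball $B'\subset B(\mathrm{pr}\,z,r)$ whose center misses the null sets $\mathrm{pr}\,y^j_{F_1}[0,t_1]$. For $G\in\mathcal F(B')$, define
$$\tilde y^i_G=\mathrm{pr}\circ y^i_{I(G\circ\mathrm{pr})}.$$
By property 2, this is a path system in dimension $d-1$. By property 1, its paths on $[0,t_1]$ are the projected paths of $F_1$. Hence its purely quadratic profile is hidden until $t_1$.

Choose $t_2\in(t_1,t^*)$ with $L(t^*-t_2)<r/N$. The induction hypothesis gives a profile $G$ hidden at some $w\in B'$ until $t_2$. Put $F_2=I(G\circ\mathrm{pr})$. The contact sets of $G\circ\mathrm{pr}$ are the preimages of those of $G$. By property 4, $F_2$ is therefore hidden until $t_2$ at every point of the segment
$$\{(x,w):|x-z_1|\le r\}\subset V.$$
Moreover, $(F_2,t_2)$ extends $(F_1,t_1)$.

*Step 3: Reaching $t^*$.* Take $N+1$ points of this segment with spacing $2r/N$. Each agent is closer than $r/N$ to at most one of them at time $t_2$. Hence one point $z'$ is at distance at least $r/N$ from all agents. Pin $F_2$ at $z'$ to obtain $F_3$.

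As long as no agent has reached $z'$, the pair $(F_3,t)$, $t\ge t_2$, extends $(F_0,t_0)$, so all speeds are at most $L$. By the choice of $t_2$, no agent reaches $z'$ by time $t^*$. Thus $(F_3,t^*)$ is an extension, contradicting the fact that the supremum is not attained. ∎

**Theorem 3.1.** Consider the MAS (1) with $n\ge2$. If DPTCO is solvable for the profiles that satisfy Assumption 2.1 and have 1-Lipschitz gradients, then the network has Zeno rank at least $n-1$.

In particular, for $n\ge3$ it is unsolvable in each of the following cases:

- for every $t\in(0,T)$, some pair of agents has $S_{ij}(t)<t$;
- communication occurs only at predetermined instants that have no accumulation point before $T$.

**Proof:** Choose a ball $B\subset\mathbb R^n$ whose center differs from all initial outputs. Bounded inputs give Lipschitz outputs, so a solving controller defines a path system on $\mathcal F(B)$. The quadratic profile is hidden until $0$. If $Z_{n-1}=\emptyset$, Proposition 3.1 gives a profile for which no agent touches $X^*$ during $[0,T]$, a contradiction. In both special cases $Z_1\subset\{T\}$, and hence $Z_2=\emptyset$. ∎

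**Remark 3.1.** The boundedness requirement is essential. If $T\in Z_1$ and the gradients are 1-Lipschitz, the agents can make one gradient step on $f$, with step size $1/N$, per round. Their outputs then converge to a minimizer as $t\to T$, in every dimension. When $Z_{n-1}=\emptyset$, Theorem 3.1 shows that this must use unbounded inputs for some costs.

## IV. Prescribed-Time Optimum Seeking by Nested Bisection

The agents first locate the optimal set in a cube.

**Lemma 4.1.** Under Assumption 2.1, suppose that $[a_k,b_k]$, $k\ge1$, are rounds with $0<a_1$ and $b_k<a_{k+1}$. After finitely many of them, and with bounded inputs, the agents can rest at a common point and know a common cube whose interior contains that point and $X^*$.

**Proof:** Fix a dense sequence $(x_k)$ in $\mathbb R^n$. All agents come to rest at $x_k$ by time $a_k$. At time $b_k$ they know
$$\mathcal K_k=\{z:\langle\nabla f(x_l),z-x_l\rangle\le0,\ l\le k\}\supset X^*.$$
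If $z$ lies in all $\mathcal K_k$, then $\langle\nabla f(x),z-x\rangle\le0$ for every $x$. Letting $x\to z$ along rays gives $\nabla f(z)=0$, so $\bigcap_k\mathcal K_k=X^*$.

If all these convex sets were unbounded, each would meet a fixed sphere enclosing $X^*$. By compactness their intersection would meet it too, which is impossible. The agents stop at the first bounded $\mathcal K_k$. ∎

We next give a timed version of multidimensional bisection, a known method whose planar form is due to Nesterov (see [16]). The routine $R_d$ acts on a $d$-dimensional axis-parallel box $\Sigma\subset\mathbb R^n$ during an interval $J$. The agents start and finish at rest in $\Sigma$. At the end they know a common minimizer $x$ of $f$ on $\Sigma$, and the full gradient $\nabla f(x)$. Put $m=\max_im_i$.

*Routine $R_1$.* In the first half of $J$, every agent traverses $\Sigma$ and records its gradient. The second half is an *exchange window*. If it is a round, all agents learn $\nabla f$ on $\Sigma$ and select the least minimizer on $\Sigma$.

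*Routine $R_d$, $d\ge2$.* Divide $J$ into consecutive intervals $J_0,J_1,\dots$ with lengths proportional to $2^{-k/(dm)}$. During $J_k$, bisect the current box in the next of its $d$ coordinate directions, taken cyclically.

1. In the first half of $J_k$, move to the center of the bisecting slice.
2. In the second half, run $R_{d-1}$ on the slice, obtaining $x_k$ and $\nabla f(x_k)$.
3. Let $e$ be the bisected coordinate. Keep the closed lower half if $\partial_ef(x_k)\ge0$, and the closed upper half otherwise.

The exchange windows depend on $d$, $m$ and $J$, but not on the costs.

**Lemma 4.2.** Suppose that Assumption 2.1 holds, all exchange windows are rounds, and the sides of $\Sigma$ are at most $r$. Then $R_d$ performs its task with $\|u^i\|\le C_dr/|J|^{m_i}$. For $d\ge2$, the agents finish at the computed minimizer.

**Proof:** The case $d=1$ is clear. For $d\ge2$, optimality of $x_k$ on the slice and convexity give
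$$f(z)\ge f(x_k)+\partial_ef(x_k)(z-x_k)_e$$
on the current box. Thus $f\ge f(x_k)$ on the discarded half, and the retained half has the same minimum. The boxes shrink to a minimizer $x$, and $\nabla f(x)=\lim_k\nabla f(x_k)$.

During $J_k$ the agents stay in a box with sides at most $2r2^{-k/d}$. By induction their inputs are bounded by
$$Cr2^{-k/d}/|J_k|^{m_i}\le C_dr/|J|^{m_i}.$$
The states are therefore continuous at the end of $J$. The agents rest at the end of every $J_k$, so they finish at rest at $x$. ∎

A *reparametrization* of the network is a family $\phi^{-1}\circ S_{ij}\circ\phi$, where $\phi$ is an increasing homeomorphism of $[0,T]$. It changes durations and preserves the order of all communication events.

**Theorem 4.1.** Consider the MAS (1) with $n\ge2$. DPTCO under Assumption 2.1 is solvable on some reparametrization of a network if and only if the network has Zeno rank at least $n-1$.

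**Proof:** Reparametrization preserves rank, so necessity is Theorem 3.1.

For sufficiency, we claim the following for $d\ge2$. If $t\in Z_{d-1}$ and $0\le a<t$, some increasing homeomorphism $J\to[a,t]$ maps every exchange window of $R_d$ to a round.

For $d=2$, map the windows to disjoint rounds in $(a,t)$ that increase to $t$, and interpolate linearly. For $d\ge3$, choose $t_k\in Z_{d-2}$ with $a=t_{-1}<t_0<t_1<\cdots\to t$. Map $J_k$ onto $[t_{k-1},t_k]$, half onto half, using the induction hypothesis on the second halves. This proves the claim.

Take $t\in Z_{n-1}$, $a=0$ and $J=[0,t]$, and extend the homeomorphism by the identity on $[t,T]$. In the reparametrized network, all windows of $R_n$ are rounds. Apply Lemma 4.1 with one window from each $J_k$. After it terminates, the remaining intervals form a scaled copy of the original schedule. Running $R_n$ on them solves DPTCO by Lemma 4.2. ∎

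**Corollary 4.1.** Among well-ordered, predetermined sets $\mathcal S\subset[0,T]$ of all-to-all sampling instants, the least order type that permits DPTCO under Assumption 2.1 is $\omega^{n-1}$, where $\omega$ is the first infinite ordinal.

**Proof:** The right endpoints of the windows of $R_n$ on $[0,T]$ have this order type, and they make every window a round. Conversely, by induction on $k$, every left neighborhood of a point of $Z_k$ contains a part of $\mathcal S$ of order type at least $\omega^k$. Now apply Theorem 3.1. ∎

## V. DPTCO for Planar Costs and Strongly Convex Costs

We now keep the time scale of the network fixed.

### A. The Network Gain Equation

Put $\nu=n-1$ and $q_i=1+1/(m_i\nu)\in(1,2]$. For $\gamma>0$, consider
$$p_i(t)=1+\gamma\int_0^tP_i(s)^{q_i}\,ds,\qquad P_i(t)=\min_{j\in\mathcal V}p_j(S_{ij}(t)).\tag{3}$$
The exponent has a geometric origin. An agent confined to a ball of radius $r$ can move at a speed of order $r^{1-1/m_i}$. It thus adds path length per unit volume at a rate of order $(r^{-\nu})^{q_i}$. A path density $p$ resolves distances of order $p^{-1/\nu}$, and the ball to be searched is set by the coarsest data received. For $n=2$, $m_i=1$ and no delay, (3) is $\dot p=\gamma p^2$.

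We take the least solution with values in $[1,\infty]$, obtained by monotone iteration from $p_i\equiv1$. Every iterate satisfies $\dot p_i\le\gamma p_i^{q_i}$. Hence $p_i^{1-q_i}$ is Lipschitz, and $p_i$ is continuous as a map into $[1,\infty]$. Since $P_i$ is nondecreasing,
$$1\le P_i\le p_i\le(1+\gamma T)P_i^{q_i}.\tag{4}$$
Consequently all $p_i$ become infinite at the same time $T^*$, if at all. In that case $P_i(t)\to\infty$ as $t\uparrow T^*$, which forces $T^*\in Z_1$. Our condition is:

**(G)** For some $\gamma>0$, equation (3) blows up at a time $T^*\le T$.

### B. Controller Design

Assume (G). Apply Lemma 4.1 to rounds accumulating at $T^*$. It terminates at some time $t_1<T^*$. Choose coordinates in which the resulting cube is $\Sigma_0=[0,1]^n$.

Let $b=2^\nu$, and identify the base-$b$ digits with the vectors of $\{0,1\}^\nu$. For an integer $\iota=\sum_{l\ge0}\iota_lb^l$, define the digit-reversed point of van der Corput type [17]
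$$w_\iota=\sum_{l\ge0}2^{-l-1}\iota_l\in[0,1)^\nu.$$
Each half-open dyadic cube of side $2^{-k}$ in $[0,1)^\nu$ contains $w_\iota$ for exactly one residue class of $\iota$ modulo $b^k$.

Agent $i$ keeps a *level* $k$ and a *counter* $\pi$, both zero at $t_1$. It works in consecutive *slots* of length $2^{-k/m_i}/\lambda$, where $\lambda>0$ is a design parameter. In a slot it does the following.

1. It traverses the segments specified below, from rest to rest.
2. It increases $\pi$ by $b^k$ and broadcasts a *record* consisting of $\pi$ and all its measurements.
3. If it holds a record with counter at least $Db^k$ from every agent, itself included, it refines its location of the optimum and increases $k$ by one.

*Planar convex costs.* Here $b=D=2$. At level $k$ the agent knows a closed dyadic square $\Sigma_k$ of side $2^{-k}$. It traverses $\partial\Sigma_k$, one vertical chord and one horizontal chord. The coordinate of each chord is the unique $w_\iota$, $\iota\in[\pi,\pi+2^k)$, in the corresponding half-open side of $\Sigma_k$.

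*Strongly convex costs.* Here $D=b^{1+k_*}$, where $2^{k_*}\ge3\sqrt n\,\varrho/\rho$. At level $k$ the agent has an estimate within $2^{-k}$ of the minimizer $z^*$ in each coordinate. At most $3^n$ half-open dyadic cubes of side $2^{-k}$ can then contain $z^*$. In each, it traverses the chord parallel to the first axis whose other coordinates are $w_\iota$, with $\iota\in[\pi,\pi+b^k)$.

**Lemma 5.1.** Under Assumption 2.1 with $n=2$, or under Assumption 2.2, the refinement in step 3 can always be made. There is a common $z^*\in X^*$ such that, in every slot of level $k$,
$$\|y^i-z^*\|\le C2^{-k},\qquad\|u^i\|\le C\lambda^{m_i}.$$

**Proof:** *Planar costs.* We first define squares that depend only on the profile. Suppose $X^*\subset\operatorname{int}\Sigma_k$. If $X^*$ meets the two midlines of $\Sigma_k$, let $z^*$ be the lexicographically least such point, and choose all later squares to contain it by a fixed rule. Otherwise the connected set $X^*$ lies in the interior of one of the four children, which is $\Sigma_{k+1}$. In either case the squares shrink to a point $z^*\in X^*$.

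A record with counter at least $2^{k+1}$ covers the midlines of $\Sigma_k$. Indeed, a midline has an index $\iota\in[2^k,2^{k+1})$. This index belongs to a slot with some level $k'$ and initial counter $\pi'\le\iota$. Step 3 ensures $\pi'\ge2^{k'}$ when $k'\ge1$. Hence $k'\le k$, and the chord traversed in $\Sigma_{k'}$ contains the midline.

The same holds for all earlier squares, and $\partial\Sigma_0$ is covered in the first slot. In step 3 the agent therefore knows $f$ and $\nabla f$ on the boundaries of all four children, and it detects any minimizer there.

If there is none, let $x$ minimize $f$ on the boundary of a child $\Sigma$. If $X^*\subset\Sigma$, then $\langle\nabla f(x),z-x\rangle<0$ for $z\in X^*$. Otherwise $f$ has no minimum in the interior of $\Sigma$. Then $x$ minimizes $f$ on $\Sigma$, and $\langle\nabla f(x),z-x\rangle\ge0$ for all $z\in\Sigma$. This test identifies $\Sigma_{k+1}$.

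*Strongly convex costs.* Let $Q_K$ be the half-open dyadic cube of side $2^{-K}$ containing $z^*$. A record with counter at least $b^K$ meets $Q_K$. To see this, take the index $\iota<b^K$ whose line meets $Q_K$, and let $k'$ be the level of its slot. If $k'\le K$, that line was traversed across $Q_{k'}\supset Q_K$. If $k'>K$, the agent visited $Q_{k'}\subset Q_K$.

Thus, in step 3, every recorded path passes within $h=\sqrt n\,2^{-k-1-k_*}$ of $z^*$. Choose one point $x_j$ on each path to minimize
$$\Phi=\varrho\sum_j\|x_j-x_1\|+\Big\|\sum_j\nabla f^j(x_j)\Big\|.$$
The points nearest to $z^*$ give $\Phi\le3N\varrho h$. For the minimizing choice,
$$N\rho\|x_1-z^*\|\le\|\nabla f(x_1)\|\le\Phi\le3N\varrho h.$$
So $x_1$ is within $2^{-k-1}$ of $z^*$, and serves as the new estimate.

In both cases a slot consists of a bounded number of moves of length at most $C2^{-k}$ near $z^*$. Giving them equal durations yields the input bound. ∎

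The next two lemmas are proved in the appendix.

**Lemma 5.2.** Under (G), if $\lambda$ is sufficiently large in terms of the network, $t_1$ and the design constants, all levels tend to infinity at a common time not later than $T^*$.

**Lemma 5.3.** If DPTCO is solvable under Assumption 2.2, then (G) holds.

**Theorem 5.1.** Consider the MAS (1) on any network satisfying (2).

1. For $n=2$, DPTCO is solvable under Assumption 2.1 if and only if (G) holds.
2. For every $n\ge2$, DPTCO is solvable under Assumption 2.2 if and only if (G) holds.

**Proof:** Under (G), Lemmas 5.1 and 5.2 give bounded inputs and convergence to $z^*$ by time $T$. The agents rest at the end of every slot, so they arrive at rest and remain there with zero input. Necessity follows from Lemma 5.3, because Assumption 2.2 implies Assumption 2.1. ∎

## VI. Examples

Let all agents have order $m$, and put $q=1+1/(m(n-1))$. In both examples all $p_i$ equal one function $p$, and all $P_i$ equal one function $P$.

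For numbers $\eta_k\in(0,T]$, consider the condition
$$\sum_{k\ge0}q^{-k}\log(1/\eta_k)<\infty,\tag{5}$$
which has the form of Brjuno's condition in small-divisor theory [18]. Taking logarithms and dividing by $q^{k+1}$ proves two facts about finite numbers $x_k\ge1$:

- If $x_{k+1}\ge\gamma\eta_kx_k^q$ and (5) holds, then $x_k\to\infty$ provided $\gamma$ is large.
- If $x_{k+1}\le C\eta_kx_k^q$ for all $k$, then (5) holds.

**Example 6.1 (Sampled communication).** Let the instants be $0=t_0<t_1<\cdots\to T$. Then (G) holds if and only if the gaps $\eta_k$ of some subsequence satisfy (5).

For sufficiency, let $x_k$ be the values of $p$ along the subsequence. For necessity, repeatedly select the first instant at which $p$ has at least doubled. Between selected instants $P<2x_k$, so $x_{k+1}\le2(x_{k+1}-x_k)\le8\gamma\eta_kx_k^q$.

For instance, if $T-t_k=Te^{1-\beta^k}$ with $\beta>1$, then (G) holds exactly when $\beta<q$.

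**Example 6.2 (Vanishing delay).** For $i\ne j$, let $S_{ij}(t)=S(t)=\max\{0,t-(T-t)^a\}$, where $0<a<1$. Then (G) holds if and only if $a>1/q$.

Write $s_k=T-t_k$, starting with $0<s_0<\min\{1,T\}$. For sufficiency, define $t_{k+1}$ by $S(t_{k+1})=t_k+s_k/2$. Then $P(t_{k+1})\ge\gamma(s_k/2)P(t_k)^q$ and $\log(1/s_k)=O(a^{-k})$.

For necessity, define instead $S(t_{k+1})=t_k$, so that $\log(1/s_k)\ge a^{-k}\log(1/s_0)$. Blow-up can occur only at $T$, and $\dot p\le\gamma p^q$ then forces $\gamma s_kp(t_k)^{q-1}\ge1$. Hence $p(t_{k+1})\le2\gamma s_kp(t_k)^q$, and (5) requires $aq>1$.

For double integrators, Theorems 3.1 and 5.1 give:

| Costs | $n=2$ | $n=3$ |
|---|---|---|
| Strongly convex (Assumption 2.2) | solvable iff $a>2/3$ | solvable iff $a>4/5$ |
| Convex (Assumption 2.1) | solvable iff $a>2/3$ | never solvable |

## VII. Conclusion

With bounded inputs and gradients measured along trajectories, DPTCO for convex costs in $\mathbb R^n$ requires a network of Zeno rank at least $n-1$, and this rank suffices up to reparametrization. In the plane, convex and strongly convex costs can be handled on exactly the same networks, namely those whose gain equation blows up. From dimension three on, strong convexity cannot simply be dropped when a delay stays positive before the deadline.

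We have not obtained an exact criterion for convex costs with $n\ge3$ on a network of rank at least $n-1$ whose time scale is fixed. The controllers given here establish solvability, and they use exact measurements and unlimited message sizes. Measurement noise and limited bandwidth are natural next questions.

## Appendix

**Proof of Lemma 3.1:** Let $A_j$ be the tangent plane of $f^j$ at $z$, and put $h_j=f^j-A_j\ge0$. Then $\sum_j\nabla A_j=0$. Since $\nabla h_j$ is 1-Lipschitz, $\|\nabla h_j\|^2\le2h_j$. Choose $\delta>0$ such that, for all $j$, $h_j>2\delta$ outside $B$ and on $y^j_F[0,t]$. Let $\ell\in(0,1)$ bound all Hessians of $F$, and choose $\eta>0$ with $\ell+5\eta<1$.

For sufficiently small $\delta'\in(0,\delta)$, there is a smooth convex function $\psi$ such that
$$\psi'=0\ \text{ on }(-\infty,\delta'],\qquad\psi(s)=s\ \text{ for }s\ge\delta,\qquad s\psi''(s)\le\eta.$$
It is obtained by letting $\psi'$ rise from $0$ to $1$ slowly as a function of $\log s$. For small $\epsilon\le\ell$ with $\epsilon\kappa<\delta'/2$, define
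$$I_jg=A_j+\epsilon g+\psi(h_j-\epsilon g)\ \text{ on }B,\qquad I_jg=f^j\ \text{ outside }B.$$
Property 2 is immediate.

Wherever $h_j>2\delta$ we have $I_jg=f^j$. This includes neighborhoods of $\partial B$ and of $y^j_F[0,t]$. The map $(h,v)\mapsto v+\psi(h-v)$ is convex and nondecreasing in both variables. Hence $I_jg$ is convex on $B$, locally convex everywhere, and therefore convex.

With $s=h_j-\epsilon g$, almost everywhere in $B$,
$$\nabla^2I_jg=(1-\psi'(s))\,\epsilon\nabla^2g+\psi'(s)\nabla^2h_j+\psi''(s)\nabla s\nabla s^{\mathsf T}.$$
Where $\psi''(s)\ne0$ we have $s\ge\delta'$. For small $\epsilon$, uniformly in $g$, it follows that
$$\|\nabla s\|^2\le4s+4\epsilon\kappa+2\epsilon^2\kappa^2\le5s.$$
The Hessian norm is thus at most $\ell+5\eta<1$. This proves property 1.

Let $V$ be a ball about $z$ on which all $h_j<\delta'/2$. There $I_jg=A_j+\psi(0)+\epsilon g$, which gives property 3 and the first part of property 4.

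Finally, $I_jg\ge A_j+\psi(0)+\epsilon g$ on $\bar B$, with strict inequality on $\partial B$. The contact set at $z'\in V$ is convex and misses $\partial B$, so it lies in $B$. The same inequality places it in the contact set of $g$. ∎

**Proof of Lemma 5.2:** If the slots of one agent accumulate, its level tends to infinity. By step 3 all counters are then unbounded, so the first accumulation time is common to all agents. Suppose that there is no accumulation by time $T^*$.

*Step 1: The counters.* Take slots to be open on the left. Let $\ell_i(t)=b^k$ while agent $i$ is at level $k$, so that a slot lasts $\ell_i^{1-q_i}/\lambda$. Put
$$\Pi_i(t)=\lambda\int_{t_1}^t\ell_i(s)^{q_i}\,ds,$$
with $\Pi_i=0$ on $[0,t_1]$. This equals the counter at the end of each slot.

If $\pi$ is the counter at the start of a slot, then $\ell_i\le\max\{1,b\pi\}$. Hence $\Pi_i\le1+(1+b)\pi$ throughout the slot. With $H=(2+b)D$, step 3 of the controller gives the following rule:

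> If $\Pi_j(S_{ij}(t))\ge H\ell_i(t)$ for all $j$, then $t$ lies in the last slot of agent $i$ at its current level.

*Step 2: Restarting the equation.* Put $K=\max_ip_i(t_1)$. Replace $p_i$ by $\max\{1,p_i/K\}$ and $\gamma$ by $K\gamma$, and redefine $P_i$ accordingly. The new functions equal $1$ on $[0,t_1]$ and blow up at $T^*$. Since $q_i\le2$, they satisfy $\dot p_i\le\gamma P_i^{q_i}$. Thus (4) still holds. Write $A=1+\gamma T$.

*Step 3: Comparison.* Define
$$\mathcal L_i=\{t>t_1:P_i(t)^4>5\ell_i(t)\},\qquad W_i(t)=\gamma\int_{\mathcal L_i\cap[0,t]}p_i^{q_i-1}\,ds.$$
We show that, for large $\lambda$ and all $i$,
$$W_i\le1/4,\qquad p_i^4\le4+\Pi_i/H\tag{6}$$
on $[0,T^*)$. These bounds hold on $[0,t_1]$. By continuity, it suffices to show that they are strict at $t$ whenever they hold on $[0,t]$.

On $\mathcal L_i$ we use $\dot p_i\le\gamma p_i^{q_i}$. At other times after $t_1$, (4) gives
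$$\dot p_i\le\gamma\sqrt{5\ell_i},\qquad\frac d{dt}p_i^4\le4\gamma A^3P_i^{4q_i}\le100\gamma A^3\ell_i^{q_i}.$$
Gronwall's inequality and $W_i\le1/4$ yield, on $(t_1,t]$,
$$p_i\le3A\sqrt{\ell_i},\qquad p_i^4\le e\,(1+100\gamma A^3\Pi_i/\lambda).\tag{7}$$
So the second bound in (6) is strict if $\lambda\ge300H\gamma A^3$.

For $s\in\mathcal L_i\cap[0,t]$ and every $j$, (6) gives
$$\Pi_j(S_{ij}(s))\ge H(P_i(s)^4-4)\ge H\ell_i(s).$$
By Step 1, $\mathcal L_i\cap[0,t]$ meets at most one slot at each level. Using (7),
$$W_i(t)\le\frac{3A\gamma}{\lambda}\sum_{k\ge0}2^{-k/(2m_i)}<\frac14$$
for large $\lambda$.

Thus (7) holds up to $T^*$. The $\ell_i$ are bounded there and the $p_i$ are not, a contradiction. ∎

**Proof of Lemma 5.3:** Suppose that (G) fails and that a controller solves DPTCO. Start all agents at rest at the origin. We construct random costs for which, with positive probability, no agent reaches the minimizer. Constants $C$ depend only on $n,N,\rho,\varrho$ and the orders.

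*Step 1: The volume near a trajectory.* Let $\|y^{(m)}\|\le U$ on an interval $J$, let $B$ be a ball of radius $r$, and let $0<h\le r$. Then
$$|\{x\in B:\operatorname{dist}(x,y(J))\le h\}|\le C\big(1+|J|(U/r)^{1/m}\big)\,rh^{\nu}.\tag{8}$$
To prove this, split $J$ into pieces of length at most $(r/U)^{1/m}$. On each piece, $y$ is a polynomial $\Theta$ of degree below $m$ plus a remainder whose norm and length are at most $r$.

At the relevant times, $\Theta$ lies in the closed concentric ball of radius $3r$. The times when it does so form at most $m$ intervals. On each of them $\Theta$ has length at most $Cr$, because its coordinates have boundedly many monotone pieces. The $h$-neighborhood of an arc of length $Cr$ is covered by $Cr/h$ balls of radius $2h$. This proves (8).

*Step 2: Random costs.* Let $r_k=\theta^{k^2}$, where $0<\theta\le2^{-n-1}$ is fixed below, and let $\|z_0\|=3$. Let $\mathcal Q_k$ consist of the cubes of a grid of cell diameter $r_k/4$ that meet $\bar B(z_0,1)$. Denote their centers by $x_Q$. Fix a smooth $\chi$ equal to $1$ on $B(0,1/4)$ and supported in $B(0,1/2)$. Define
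$$f^j(x)=\frac{\rho+\varrho}4\|x-z_0\|^2+\sum_{k\ge0}\sum_{Q\in\mathcal Q_k}\chi\Big(\frac{x-x_Q}{r_k}\Big)\langle\xi^j_Q,x-x_Q\rangle,$$
where the $\xi^j_Q$ are independent and uniform in $B(0,\epsilon2^{-k}r_k)$.

The supports at each scale have bounded overlap, so scale $k$ contributes at most $C\epsilon2^{-k}$ to the $C^2$ norm. Choose $\epsilon$ small, independently of $\theta$, so that:

- every realization satisfies Assumption 2.2;
- its minimizer satisfies $\|z^*-z_0\|\le1$;
- changing one coefficient at scale $k$ moves $z^*$ by at most $r_k$.

Let $\Omega$ be the event that all inputs are bounded by a given number $U$, and write $d_i[a,a']=\operatorname{dist}(z^*,y^i[a,a'])$.

*Step 3: An uninformed agent is unlikely to pass near $z^*$.* Let $a\le a'\le a''$ and $0<h\le r_l/2$. Suppose that $S_{ij}(t)\le s$ for all $t<a'$, and that $U(a''-a')^{m_i}\le h$. We claim that
$$\Pr\big[\Omega,\ d_j[0,s]>r_l,\ d_i[a,a'']\le h\big]\le C2^{nl}\Big(1+(a'-a)\Big(\frac U{r_l}\Big)^{1/m_i}\Big)\Big(\frac h{r_l}\Big)^{\nu}.\tag{9}$$

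Fix $Q\in\mathcal Q_l$ and condition on all coefficients except $\xi=\xi_Q^j$. Suppose that the event in (9) occurs with $z^*\in Q$ for some value of $\xi$. For that value, $y^j[0,s]$ misses the support of the term containing $\xi$. By (C), $y^i$ is the same on $[0,a']$ for all $\xi$.

Continue this curve with zero input after $a'$, and call it $\bar y$. On $\Omega$, it stays within $h$ of $y^i$ until $a''$. The event with $z^*\in Q$ therefore implies
$$z^*\in E:=\{x\in Q:\operatorname{dist}(x,\bar y[a,a''])\le2h\}.$$
On $Q$ we have $\nabla f=\Gamma+\xi$, where $\Gamma$ is $N\varrho$-Lipschitz and independent of $\xi$. Hence $\xi\in-\Gamma(E)$, a set of volume at most $(N\varrho)^n|E|$. By (8), the conditional probability is at most the right side of (9).

This conditional probability is nonzero only if $\operatorname{dist}(z^*,Q)\le r_l$ for every $\xi$. Since $\sum_Q\Pr[\operatorname{dist}(z^*,Q)\le r_l]\le C$, summing over $Q$ proves (9).

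Now $\sum_{l<k}2^{nl}\theta^{\nu(k^2-l^2)}\le4\theta$, where the sum is over all pairs $0\le l<k$. Fix $\theta$ so that $4NC\theta<1/4$, with $C$ from (9). Every realization has bounded inputs, so we can then fix $U$ with $\Pr(\Omega)>1/2$.

*Step 4: Time scales from the gain equation.* Put $\beta_i=q_i^{3/4}$. Choose $M>1$ such that $2^nM^{\beta_i-q_i}\theta^{-4\nu}\le1/2$ for all $i$. Let $\Lambda_k=M^k\theta^{-\nu k^2}$ for $k\ge0$, and $\Lambda_{-1}=1$. For the solution of (3), define
$$\tau_i(k)=\max\{t\le T:p_i(t)\le\Lambda_k\},\qquad\sigma_i(k)=\sup\{t\le T:P_i(t)\le\Lambda_k\}.$$
Then $\tau_i(0)=0$ and $\tau_i(k)\le\sigma_i(k)$. By monotonicity and finiteness of $\mathcal V$, for each $i,l$ there is a $j$ with
$$S_{ij}(t)\le\tau_j(l)\quad\text{for all }t<\sigma_i(l).\tag{10}$$

Fix $i$ and $k\ge1$. Set $s_{-1}=0$ and $s_l=\min\{\sigma_i(l),\tau_i(k)\}$ for $0\le l\le k$. Put
$$X^i_{lk}=(s_l-s_{l-1})\Big(\frac U{r_l}\Big)^{1/m_i}\Big(\frac{r_k}{r_l}\Big)^\nu=(s_l-s_{l-1})\,U^{1/m_i}\theta^{\nu(k^2-q_il^2)}.$$
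On $(s_{l-1},s_l)$ we have $P_i\ge\Lambda_{l-1}\ge\Lambda_l\theta^{2\nu l}/M$. Equation (3) gives $s_l-s_{l-1}\le\Lambda_k/(\gamma\Lambda_{l-1}^{q_i})$, and therefore
$$X^i_{lk}\le\gamma^{-1}U^{1/m_i}M^{k-q_il+2}\theta^{-4\nu l}.\tag{11}$$
By the choice of $M$, the sum of $2^{nl}X^i_{lk}$ over $l\le k\le\beta_il$ is $O(1/\gamma)$.

For $k>\beta_il$, the bound $s_l-s_{l-1}\le T$ gives
$$2^{nl}X^i_{lk}\le2^{nl}\,TU^{1/m_i}\theta^{\nu(1-q_i^{-1/2})k^2}.$$
This majorant is summable and independent of $\gamma$. By (11) and dominated convergence, $\sum_{i,k}\sum_{l\le k}2^{nl}X^i_{lk}\to0$ as $\gamma\to\infty$. Fix $\gamma$ so that this sum is below $\min\{1,1/(4C)\}$. In particular $X^i_{kk}\le1$, which means $U(s_k-s_{k-1})^{m_i}\le r_k$.

*Step 5: Union bound.* Let $G_{ik}$ be the event $d_i[0,\tau_i(k)]>r_k$. The events $G_{i0}$ always hold, since $\|z^*\|\ge2$.

If some $G_{ik}$ fails, choose one with least $k$. All $G_{jl}$ with $l<k$ then hold. Agent $i$ comes within $r_k$ of $z^*$ during one of the intervals $[s_{l-1},s_l]$ with $l\le k-2$, or during $[s_{k-2},s_k]$.

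For each $l<k$, apply (9) with $h=r_k$, $a=s_{l-1}$, $a'=s_l$ and $s=\tau_j(l)$, where $j$ comes from (10). Take $a''=a'$ for $l\le k-2$, and $a''=s_k$ for $l=k-1$. This gives
$$\Pr[\Omega,\ \text{some }G_{ik}\text{ fails}]\le C\sum_i\sum_{l<k}2^{nl}\big(\theta^{\nu(k^2-l^2)}+X^i_{lk}\big)<\frac12.$$
Hence some realization satisfies every $G_{ik}$. Since (G) fails, $p_i(T)<\infty$, and so $\tau_i(k)=T$ for large $k$. For this realization no agent reaches $z^*$ during $[0,T]$, a contradiction. ∎
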